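# FACETS AND COMMUTATIVITY FOR 0-1 PROGRAMS OVER FINITE MONOIDS

Claude

*Autonomous unpublished manuscript*

We consider 0-1 problems consisting of one equation over a fixed finite monoid and of knapsack constraints with fixed capacities, one of them sufficiently large. The worst-case size of the facet coefficients is shown to be bounded, polynomial or exponential in the number of variables, and a test on triples of elements decides which. It is bounded exactly when the monoid is commutative. In every other case there are facets in which linearly many variables with the same column have distinct coefficients, so that no function of the columns, superadditive or not, describes them. For groups of order at least $10^6$ the knapsack constraints can be dropped, and the three cases correspond to a commutator subgroup of order one, two, or at least three.

*Key words.* Integer programs, facets, master polytopes, dynamic programming, monoids, groups.

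## 1. Introduction

In Gomory's description of the group problem [4], the coefficient of a variable in a facet is a function of its column. Wolsey [14] showed that this remains nearly true for 0-1 variables. For the master knapsack polytope of Hammer, Johnson and Peled [5], and for a 0-1 master problem over an abelian group, a superadditive function supplies the coefficients of all further copies of a column. Finitely many inequalities thus serve for problems of every size. Wolsey identified the dynamic programming recursion as the basic ingredient of his theory, and closed by asking whether similar functions exist for other problems that dynamic programming solves.

Here we determine how far this structure extends. The transitions of a finite-state dynamic program generate a finite monoid $M$. We therefore add to the knapsack constraints of [14] one equation over $M$. We fix $M$ and the capacities, one of which is sufficiently large, and let the number $n$ of variables grow. The largest integer coefficient needed in a facet then behaves in one of three ways.

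(a) If $M$ is commutative, it is bounded.

(b) If $M$ is not commutative but has no *rigid triple* (Definition 2.2), it is $\Omega(n)$ and $n^{O(1)}$. The exponent tends to infinity with the capacity.

(c) If $M$ has a rigid triple, it is $2^{\Theta(n)}$.

In cases (b) and (c) there are facets in which $\Omega(n)$ variables with one and the same column all have different coefficients. Hence there is no finite master problem, and every function of the columns misses $\Omega(n)$ coefficients. In this sense the answer to Wolsey's question is negative as soon as two transitions fail to commute.

It is well known that dynamic programs yield small extended formulations; see Martin, Rardin and Campbell [7] and, for finite automata, Fiorini and Pashkovich [3]. For general 0-1 polytopes the largest facet coefficient is $n^{(1/2+o(1))n}$, by work of Alon and Vu [1] surveyed in [15]. Hojny [6] gives lower bounds on the coefficients of strong formulations, and Qu and Lee [8], [9] find polynomial and exponential regimes for sums of staircase simplices. Large coefficients as such are therefore not new. What appears to be new is a classification that covers every finite monoid. Case (a) is essentially the master polytope argument of [5], [14], and the work lies in (b) and (c). Classification by monoid identities is familiar in other settings, such as communication complexity [13]. Our criterion for groups parallels a theorem of Curzio, Longobardi and Maj [2].

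In §2 we give the definitions and a general exponential upper bound. In §3 we prove the upper bounds in (a) and (b), and in §4 we construct the facets that give the lower bounds. In §5 we remove the knapsack constraints when $M$ is a large group. We end with some open questions.

## 2. Facet heights and rigid triples

Let $M$ be a finite monoid with identity $1$, and let $b\in Z_m^+$, the set of nonnegative integer $m$-vectors. We consider the set $Q$:

$$a_1^{x_1}a_2^{x_2}\cdots a_n^{x_n}=g_0,\qquad \sum_{j=1}^n d_jx_j\le b,\qquad x_j\in\{0,1\},\tag{Q}$$

where $a_j,g_0\in M$ and $d_j\in Z_m^+$. The pair $(a_j,d_j)$ is the *column* of $x_j$, and $x$ *selects* $j$ if $x_j=1$. Taking $b=0$ amounts to having the equation alone. Implied constants may depend on $M$ and $b$.

DEFINITION 2.1. A *facet* is a nonempty face $F$ of $\operatorname{conv}Q$ of codimension one. A vector $\pi$ *defines* $F$ if $F$ is the set on which the *cost* $\pi x$ attains its minimum $\pi_0$ over $\operatorname{conv}Q$. The *height* of $F$ is the least value of $\max_j|\pi_j|$ over integer vectors defining $F$. We write $h(M,b;n)$ for the greatest height occurring in a problem (Q) with at most $n$ variables.

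We do not require $Q$ to be of full dimension. A lower bound on the height applies to every way of writing the facet with integer coefficients.

DEFINITION 2.2. A triple $(\lambda,\mu,\nu)$ of elements of a monoid is *rigid* if $\lambda\mu\nu$ differs from each of
$$\mu\nu\lambda,\qquad \nu\lambda\mu,\qquad \nu\mu\lambda,$$
and from at least one of $\lambda\nu\mu$ and $\mu\lambda\nu$.

NOTATION 2.3. Let $Z_m^+(b)=\{d\in Z_m^+\mid d\le b\}$. Make $Z_m^+(b)\cup\{\infty\}$ a monoid under addition by identifying all vectors $d\not\le b$ with $\infty$. Put
$$\hat M=M\times\bigl(Z_m^+(b)\cup\{\infty\}\bigr),\qquad S=\{g_0\}\times Z_m^+(b).$$
Regard the columns as elements $s_j\in\hat M$, and let $p(x)=s_1^{x_1}\cdots s_n^{x_n}$. Then $Q=\{x\mid p(x)\in S\}$.

The second factor of $\hat M$ is commutative. Hence $\hat M$ is commutative, or has a rigid triple, exactly when $M$ has the same property. The only idempotents of the second factor are $0$ and $\infty$, so that

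$$\text{if } e\in\hat M \text{ is idempotent and } se=s \text{ for one } s\in S, \text{ then } se=s \text{ for all } s\in S.\tag{1}$$

The next two lemmas are used for upper and lower bounds respectively.

LEMMA 2.4. *Let $\pi$ define a facet $F$. Suppose $\pi$ is a linear combination of integer vectors that are constant on $F$, as linear functions, and have entries at most $H$ in absolute value. Then $F$ has height at most $H$.*

PROOF. One of these vectors is not constant on $Q$. As $\operatorname{aff}F$ is a hyperplane in $\operatorname{aff}Q$, this vector or its negative defines $F$. ∎

LEMMA 2.5. *Let $c$ be constant on a nonempty face $\Phi$ of $\operatorname{conv}Q$, and let $x,x'\in Q$ satisfy $cx\ne cx'$. Then there is a facet $F\supseteq\Phi$ such that $\pi x\ne\pi x'$ for every $\pi$ defining $F$.*

PROOF. The vector $x-x'$ is parallel to $\operatorname{aff}Q$ but not to $\operatorname{aff}\Phi$. The latter space is the intersection of $\operatorname{aff}Q$ with the spaces $\operatorname{aff}F$ for the facets $F\supseteq\Phi$. So $x-x'$ is not parallel to one of these. ∎

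THEOREM 2.6. *For all $M$ and $b$, $h(M,b;n)\le 2^{O(n)}$.*

PROOF. Let $\pi$ define $F$, and let $G_j(s)$ be the least cost of a choice of $x_1,\dots,x_j$ with product $s$. If a vertex $x$ of $F$ has successive partial products $u_0,\dots,u_n$, then
$$G_0(u_0)=0,\qquad G_j(u_j)=G_{j-1}(u_{j-1})+x_j\pi_j,\qquad G_n(u_n)=\pi_0 .$$
Take these equations for all vertices of $F$, and view them as a homogeneous system in the $O(n)$ unknowns $\pi_j$ and $G_j(s)$. Every solution gives a vector that is constant on $F$. Each equation has at most three nonzero coefficients, all $\pm1$, so by Hadamard's inequality all minors are $2^{O(n)}$. Cramer's rule and Lemma 2.4 complete the proof. ∎

EXAMPLE 1. (a) Let $M=\{1,\alpha,\beta\}$ with $st=t$ whenever $t\neq1$. The equation prescribes the type of the last selected variable with $a_j\ne1$. The triple $(\alpha,\alpha,\beta)$ is rigid.

(b) Let $M=\{1,\alpha,\beta,\alpha\beta,0\}$, where every product of two nonidentity elements other than $\alpha\cdot\beta$ is $0$. This monoid is not commutative. It has no rigid triple, since a triple containing $1$ is never rigid and all other triples have product $0$ in every order.

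(c) If $\mu_i\nu_i\ne\nu_i\mu_i$ in $M_i$ for $i=1,2$, then $\bigl((\mu_1,1),(1,\mu_2),(\nu_1,\nu_2)\bigr)$ is rigid in $M_1\times M_2$. Thus two noncommutative equations always give a rigid triple.

## 3. Monoids without rigid triples

Throughout this section $M$, and hence $\hat M$, has no rigid triple.

We use a standard consequence of Ramsey's theorem [10]. For each finite monoid there is an $R$ with the following property: if a word is cut into $R$ blocks, then two adjacent nonempty runs of blocks have the same product, and this product is idempotent. To see this, colour each pair of cut points by the product between them and take a monochromatic triangle. We fix an $R$ that works for $\hat M\times\hat M$, and so also for $\hat M$.

LEMMA 3.1. (i) *Every idempotent of $\hat M$ is central.*

(ii) *Adjacent vertices of $\operatorname{conv}Q$ differ in fewer than $R$ coordinates.*

PROOF. (i) Let $e$ be idempotent and $s\in\hat M$. If $es\ne ese$, then also $es\ne se$, and $(e,e,s)$ is rigid. Likewise, if $se\ne ese$, then $(s,e,e)$ is rigid. Hence $es=ese=se$.

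(ii) Suppose $x,x'\in Q$ differ in at least $R$ coordinates. Cut $\{1,\dots,n\}$ into $R$ intervals, each containing such a coordinate. There are then adjacent intervals $I$ and $J$, each containing such a coordinate, on both of which $x$ has an idempotent product $e$ and $x'$ has an idempotent product $e'$.

Obtain $y,y'$ from $x,x'$ by exchanging their coordinates in $J$. By (i), $p(y)=p(x)e'$ and $p(x')e'=p(x')$. By (1), $p(y)=p(x)$, so $y\in Q$. Similarly $y'\in Q$. As $y+y'=x+x'$ and $y\notin\{x,x'\}$, the vertices $x$ and $x'$ are not adjacent. ∎

Now let $\pi$ define a facet $F$, and fix a vertex $x^*$ of $F$. Let $E$ consist of $x^*$ and its neighbours in $F$. Then $\operatorname{aff}E=\operatorname{aff}F$, and $|E|\le(n+1)^R$ by Lemma 3.1.

THEOREM 3.2. *If $M$ is commutative, then $h(M,b;n)=O(1)$.*

PROOF. Suppose $x\in E$ selects $j$ and $x^*$ does not. By optimality, $x$ selects every cheaper variable with the same column. Hence $\pi_j$ is one of the $R$ smallest costs among the variables with this column that $x^*$ does not select. The symmetric statement holds if $x^*$ selects $j$ and $x$ does not.

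Thus $\pi$ takes at most $2R|\hat M|$ values on the set $J$ of coordinates that are not constant on $E$. Treat these values as unknowns. The equations $\pi(x-x^*)=0$, $x\in E$, have integer coefficients bounded by $R$, so their solution space is spanned by bounded integer vectors. The unit vectors outside $J$ are constant on $F$. Now apply Lemma 2.4. ∎

Without commutativity, a variable cannot always be exchanged for a cheaper copy. We first reduce to points with few nonzero coordinates. Call a 0-1 point *near* if it differs from $x^*$ in at most $3R$ coordinates.

LEMMA 3.3. *After complementing some variables, one can assign new columns from a subsemigroup of $\hat M$ that has its own identity, so that*

(i) *two near points with the same product of new columns are both feasible or both infeasible;*

(ii) *every point of $E$ selects at most $K=4R|\hat M|+R$ variables.*

PROOF. Call $s\in\hat M$ *frequent* if $x^*$ selects at least $4R$ variables with column $s$. Let $s^\omega$ be the idempotent power of $s$. Let $f$ be the product of the $s^\omega$ over all frequent $s$. It is a central idempotent, and for frequent $s$ the element $fs$ is invertible in the monoid $f\hat M$, because $(fs)^\omega=f$.

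Let $x$ be near and $s$ frequent. Then $x$ selects at least $R$ variables with column $s$. So some segment of the word of $x$ contains $s$ and has an idempotent product $e=usv$. In a finite monoid every factor of the identity is invertible. Thus $es$ is invertible in $e\hat M$, and $es^\omega=e$. Since $p(x)e=p(x)$, we obtain $p(x)s^\omega=p(x)$. It follows that
$$p(x)=p(x)f=(fs_1)^{x_1}\cdots(fs_n)^{x_n}\quad\text{in } f\hat M .$$

Complement the variables that are selected by $x^*$ and have a frequent column, and call the resulting coordinates $y_j$. The $j$th factor above is $u_j^{y_j}v_j$, where $(u_j,v_j)=((fs_j)^{-1},fs_j)$ for a complemented variable and $(u_j,v_j)=(fs_j,f)$ otherwise. The elements $w_0=f$ and $w_j=v_1\cdots v_j$ are invertible, and
$$p(x)=\Bigl(\prod_{j=1}^n\bigl(w_{j-1}u_jw_{j-1}^{-1}\bigr)^{y_j}\Bigr)w_n .$$
Taking $w_{j-1}u_jw_{j-1}^{-1}$ as the new columns gives (i). After complementing, $x^*$ selects at most $4R|\hat M|$ variables, and (ii) follows from Lemma 3.1. ∎

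Complementing does not change heights, and we use the new coordinates and columns for the rest of the section. Suppose a point of $E$ selects $j_1<\dots<j_r$, and put $\sigma_t=\pi_{j_1}+\dots+\pi_{j_t}$, with $\sigma_0=0$. For $1\le t\le r$ we call
$$\sigma_{t-1}+\pi_{j_t}=\sigma_t\tag{2}$$
a *relation*, and the three real numbers in it its *terms*. The following lemma is the main step towards the polynomial bound.

LEMMA 3.4. *There is a set $\Lambda$ of $O(1)$ real numbers that contains a term of every relation.*

PROOF. It suffices to bound the size of a family of relations no two of which have a term in common, for the terms of a maximal such family can serve as $\Lambda$. We show that a sufficiently large family produces a rigid triple.

By the pigeonhole principle we may assume that the points giving these relations all select the same sequence of columns, and that $t$ is the same for all of them. The positions $j_t$ are distinct, since their costs are. Number the points $x^0,x^1,\dots$ so that these positions are $q_0<q_1<\cdots$.

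Colour a pair $i<i'$ by two numbers: the number of variables that $x^{i'}$ selects at or before $q_i$, and the number that $x^i$ selects at or after $q_{i'}$. There are at most $(K+1)^2$ colours. By Ramsey's theorem we may assume that all pairs among $x^0,\dots,x^6$ have the same colour $(l,l')$.

For $i=1,3,5$, the first $l$ variables selected by $x^i$ lie at or before $q_0$, and the last $l'$ lie at or after $q_6$. Call these the *head* and the *tail*. The remaining selected variables lie strictly between $q_{i-1}$ and $q_{i+1}$. Split them into the set $X_i$ of those before $q_i$, the set $Y_i=\{q_i\}$, and the set $Z_i$ of those after $q_i$. From left to right we have the heads, then
$$X_1,\ Y_1,\ Z_1,\ X_3,\ Y_3,\ Z_3,\ X_5,\ Y_5,\ Z_5,$$
then the tails. The products $\lambda,\mu,\nu$ of the columns in $X_i,Y_i,Z_i$ do not depend on $i$. Neither do the products of the heads and of the tails.

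Consider a point made of one of the three heads, some of the nine sets above, and one of the three tails. In every coordinate it agrees with at least one of $x^1,x^3,x^5$, so it is near. By Lemma 3.3(i) it is feasible whenever its middle part has product $\lambda\mu\nu$.

In particular, heads can be exchanged freely. By optimality the three heads have equal costs, and the same holds for the tails. Let $\xi_i,\eta_i,\zeta_i$ be the costs of $X_i,Y_i,Z_i$. Then $\theta=\xi_i+\eta_i+\zeta_i$ is independent of $i$, and

$$\text{no middle part with product } \lambda\mu\nu \text{ costs less than } \theta.\tag{3}$$

As the relations have no common terms, the three numbers $\xi_i$ are distinct, and so are the $\eta_i$ and the $\zeta_i$. Applying (3) to $X_1Y_3Z_3$, $X_3Y_5Z_5$ and $X_1Y_1Z_3$ now gives
$$\xi_1>\xi_3>\xi_5,\qquad \zeta_1<\zeta_3 .$$
Therefore $Y_1Z_1X_3$, $Z_1X_3Y_3$ and $Z_1Y_3X_5$ all cost less than $\theta$. By (3), their products $\mu\nu\lambda$, $\nu\lambda\mu$ and $\nu\mu\lambda$ differ from $\lambda\mu\nu$.

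If $\eta_3<\eta_1$, then $X_1Z_1Y_3$ costs less than $\theta$, and so $\lambda\nu\mu\ne\lambda\mu\nu$. If $\eta_1<\eta_3$, then $Y_1X_3Z_3$ costs less than $\theta$, and so $\mu\lambda\nu\ne\lambda\mu\nu$. In either case $(\lambda,\mu,\nu)$ is rigid. ∎

THEOREM 3.5. *If $M$ has no rigid triple, then $h(M,b;n)\le n^{O(1)}$.*

PROOF. Introduce an unknown $z_v$ for each real number $v$ that is a term of a relation or equals $0$ or $\pi_0$. For each relation $u+v=w$, impose the equation $z_u+z_v=z_w$. The number $P$ of unknowns is $n^{O(1)}$.

Let $J$ be the set of variables selected by some point of $E$. Given a solution $z$, put $\pi'_j=z_{\pi_j}$ for $j\in J$ and $\pi'_j=0$ otherwise. Summing the equations that belong to a point $x\in E$ gives $\pi'x=z_{\pi_0}-z_0$, so $\pi'$ is constant on $F$. The solution $z_v=v$ recovers $\pi$ on $J$, and the unit vectors outside $J$ are constant on $F$. By Lemma 2.4 it suffices to span the solution space by integer vectors with entries $P^{O(1)}$.

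Call $z_v$ a *parameter* if $v\in\Lambda$. By Lemma 3.4, at least one of the three places in each equation holds a parameter. Form a graph on the other unknowns, with an edge for each equation that contains two distinct ones. In each component choose a root and a spanning tree. The tree equations express each unknown of the component as plus or minus the root, plus an integer linear form in the parameters with coefficients at most $P$ in absolute value. After substitution, each remaining equation contains at most one root, with coefficient $\pm1$ or $\pm2$.

If a root occurs in no remaining equation, set it to one and set all other roots and all parameters to zero. This gives a solution with entries $0,\pm1$. By subtracting multiples of such solutions we may suppose that these roots vanish. Every other root is determined by one of the equations.

Twice each unknown is now an integer form in the parameters with coefficients $O(P)$. What remains is a homogeneous system in the $O(1)$ parameters, with integer coefficients $O(P)$. Cramer's rule gives the required vectors. ∎

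## 4. Constructing facets of large height

We describe two *patterns* of variables without reference to $M$, and afterwards assign columns to them. Each pattern depends on an integer $N\ge2$ and is built from finite sets of integers $T_1,\dots,T_k$. A *gap* of $T_i$ is a pair of consecutive elements of $T_i$.

- In the *counting pattern*, $k$ is any fixed positive integer, and $T_i=\{0,N^{i-1},2N^{i-1},\dots,N^i\}$.
- In the *doubling pattern*, $k=2$. The set $T_1$ starts at $0$ and has three gaps of length $2^N$, then three of length $2^{N-1}$, and so on down to three of length $1$. The set $T_2$ is obtained from $T_1$ by merging the first two gaps in each group of three.

In both patterns the gap lengths of each $T_i$ are nonincreasing. The elements of $T=\bigcup_iT_i$ are called *dates*.

The *letters* are $V$, $B$, $A_i$ and $W_i$ for $1\le i\le k$, together with $U_1,U_2$ in the doubling pattern. The *pattern words* are
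$$VB,\qquad A_iB,\qquad A_iW_i,\qquad\text{and}\qquad VW_i\ \text{(counting)}\quad\text{or}\quad U_iVW_i\ \text{(doubling)}.$$

Each variable is given a cost. First comes one variable for each pattern word, called its *tag*. The tag of $VW_i$ costs $N^{i-1}$, and all other tags cost $0$. The remaining variables are *items*, and each carries a letter. For each date $\tau$, in increasing order, we append items in the order of the rows below.

| Letter | Present when | Cost |
|---|---|---|
| $U_i$ | the first gap of $T_i$ of some length $\delta$ ends at $\tau$ (doubling only) | $\delta$ |
| $V$ | always | $-\tau$ |
| $W_i$ | $T_i$ has a gap $(\tau',\tau)$ | $\tau'$ |
| $A_i$ | $\tau\in T_i$ | $-\tau$ |
| $B$ | always | $\tau$ |

For fixed $k$ there are $\Theta(N)$ variables, of which more than $N$ are $B$-items.

DEFINITION 4.1. An *occurrence* of a pattern word $w$ is a 0-1 point that selects the tag of $w$, items spelling $w$ from left to right, and nothing else. A *transposed occurrence* selects exactly the tag of some $U_iVW_i$ and items spelling $VU_iW_i$. A problem (Q) *realizes* the pattern if $\operatorname{conv}Q$ has a face whose vertices are all the occurrences, possibly together with some transposed occurrences.

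LEMMA 4.2. (i) *Every occurrence, transposed or not, has nonnegative cost.*

(ii) *Suppose $\pi$ takes the same value on all occurrences of cost zero. Then the coefficient $\psi(\tau)$ that $\pi$ gives to the $B$-item of date $\tau$ is an affine function of $\tau\in T$.*

PROOF. (i) For $VB$ and $A_iB$ the cost is the later date minus the earlier one. Now consider the $W_i$-item of a gap $(\tau',\tau)$. An $A_i$-item before it has date at most $\tau'$, which settles $A_iW_i$. A $V$-item before it has date at most $\tau$, so the two together cost at least $-(\tau-\tau')$. In the counting pattern the tag adds $\tau-\tau'$. In the doubling pattern every earlier $U_i$-item costs at least $\tau-\tau'$, because the gap lengths are nonincreasing.

(ii) The occurrences of $VB$ and $A_iB$ within a single date have cost zero. So, up to an additive constant depending only on the letter, the $V$-item and $A_i$-item of date $\tau$ have coefficient $-\psi(\tau)$.

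For a gap $(\tau',\tau)$ of $T_i$, the $A_i$-item of date $\tau'$ and the $W_i$-item of date $\tau$ give an occurrence of cost zero. So this $W_i$-item has coefficient $\psi(\tau')$, again up to such a constant.

Finally, the $V$-item and $W_i$-item of date $\tau$ give an occurrence of cost zero, when taken with the tag and, in the doubling pattern, with the $U_i$-item of cost $\tau-\tau'$. Hence
$$\text{for a gap }(\tau',\tau)\text{ of }T_i,\quad \psi(\tau)-\psi(\tau')\ \text{ depends only on } i \text{ and } \tau-\tau'.\tag{4}$$

In the counting pattern, the first gap of $T_{i+1}$ is made up of the $N$ gaps of $T_i$. By (4), the increment of $\psi$ on a gap of $T_{i+1}$ is $N$ times its increment on a gap of $T_i$.

In the doubling pattern, let $\varepsilon_r$ be the increment on a gap of $T_1$ of length $2^r$. For $1\le r\le N$ the set $T_2$ has two gaps of length $2^r$. One is a gap of $T_1$, and the other is made up of two gaps of $T_1$ of length $2^{r-1}$. By (4), $\varepsilon_r=2\varepsilon_{r-1}$.

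In both cases the increments are proportional to the lengths, so $\psi$ is affine. ∎

LEMMA 4.3. *If (Q) realizes a pattern, then it has a facet of height at least $\frac12\max T$. Every vector defining this facet gives pairwise distinct coefficients to the $B$-items.*

PROOF. By Lemma 4.2(i), the points of cost zero in the face of Definition 4.1 form a face $\Phi$ of $\operatorname{conv}Q$. Take two occurrences of $VB$ that use the $V$-item of date $0$ and different $B$-items. Their costs differ. Let $F\supseteq\Phi$ be the facet that Lemma 2.5 gives for these two points, and let $\pi$ define $F$.

By Lemma 4.2(ii), $\psi(\tau)=\psi(0)+\varepsilon\tau$, and $\varepsilon\ne0$ by the choice of $F$. The set $T$ contains two consecutive integers, so $|\varepsilon|\ge1$ when $\pi$ is integral. Then $|\psi(\max T)-\psi(0)|\ge\max T$. ∎

Note that $\max T=N^k$ in the counting pattern, and $\max T\ge2^N$ in the doubling pattern.

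Call a rearrangement of a pattern word *forbidden* if it changes the last letter. A map $\varphi$ from the letters to $M$, extended multiplicatively to words, is *admissible* if $\varphi(w')\ne\varphi(w)$ for every forbidden rearrangement $w'$ of every pattern word $w$. Consider the map
$$\varphi(U_i)=\lambda,\qquad \varphi(V)=\varphi(A_i)=\mu,\qquad \varphi(W_i)=\varphi(B)=\nu.\tag{5}$$
It is admissible for the counting pattern if $\mu\nu\ne\nu\mu$. It is admissible for the doubling pattern if
$$\lambda\mu\nu\notin\{\lambda\nu\mu,\ \mu\nu\lambda,\ \nu\lambda\mu,\ \nu\mu\lambda\}.\tag{6}$$

THEOREM 4.4. *There are constants $C_0,C_1,C_2,\dots$, independent of $M$, with the following properties.*

(i) *If $M$ is not commutative, $k\ge1$, and some component of $b$ is at least $C_k$, then $h(M,b;n)=\Omega(n^k)$.*

(ii) *If $M$ has a rigid triple and some component of $b$ is at least $C_0$, then $h(M,b;n)=2^{\Theta(n)}$.*

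*In both cases the lower bound holds for a facet all of whose defining vectors give pairwise distinct coefficients to $\Omega(n)$ variables with the same column.*

PROOF. We realize the counting pattern for (i) and the doubling pattern for (ii). Only one knapsack row is used. Let its capacity be $C$, and number the letters $\ell=1,2,\dots$. Give each item with letter $\ell$ the weight $\lfloor 2C/15\rfloor+4^\ell$. Give the tag of $w$ the weight $C$ minus the total weight of the letters of $w$.

Let $C$ be large in terms of the number of letters. Then each tag weighs more than $C/2$, any seven items weigh less than $C$, and any eight items weigh more than $C$. So a point of weight exactly $C$ selects exactly one tag, say that of $w$. Its items have the same total weight as the letters of $w$, which forces their number to be $|w|\le3$. By uniqueness of base-4 expansions, they spell a rearrangement of $w$. Conversely, all such points have weight $C$. It remains to choose the equation so that it accepts the pattern words and rejects their forbidden rearrangements. The face on which the knapsack row is tight is then as required in Definition 4.1.

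(i) Choose $\mu\nu\ne\nu\mu$. Assign monoid elements to the items by (5), assign $1$ to the tags, and put $g_0=\mu\nu$.

(ii) Let $(\lambda,\mu,\nu)$ be rigid. If it does not satisfy (6), then $(\nu,\mu,\lambda)$ satisfies (6) in the opposite monoid. Reversing the order of the variables turns a problem over the opposite monoid into one over $M$. So we may assume (6). Use (5) for the items, assign $\lambda$ to the tags of the two-letter words and $1$ to the other tags, and put $g_0=\lambda\mu\nu$.

In both cases all $B$-items have the same column. The result follows from Lemma 4.3 and Theorem 2.6. ∎

Theorems 3.2, 3.5 and 4.4 together give the classification (a)–(c) of §1.

EXAMPLE 2. The knapsack row cannot in general be omitted. Take the three-element monoid of Example 1(a), for which Theorem 4.4 gives exponential heights, and let $b=0$. If $g_0=1$, then $\operatorname{conv}Q$ is a cube. If $g_0=\beta$ and all $d_j=0$, then $\operatorname{conv}Q$ is described by $0\le x\le1$ and
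$$\sum_{a_j=\beta}x_j\ge1,\qquad x_i\le\sum_{j>i,\ a_j=\beta}x_j\quad\text{whenever } a_i=\alpha .$$

To see this, let $x$ satisfy these inequalities. On a circle of length one, lay consecutive arcs of lengths $x_j$ for the variables with $a_j=\beta$, starting at $0$ and taking $j$ in decreasing order. Give every other variable $i$ the arc $[0,x_i)$. The arcs that contain a uniformly random point form a feasible solution with expectation $x$. The case $g_0=\alpha$ is symmetric, so all facets have height one.

## 5. The 0-1 group problem

We now let $M$ be a finite group $G$ and take $b=0$. For abelian $G$ this is the 0-1 group problem of [14, §5]. We write $G'$ for the commutator subgroup and $C(s)$ for the centralizer of $s$.

Curzio, Longobardi and Maj [2] proved that $|G'|\le2$ if and only if every product of three elements equals one of its other five rearrangements. We need the following variant.

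LEMMA 5.1. *If $|G'|\le2$, then $G$ has no rigid triple. If $|G'|\ge3$, then $G$ has a triple satisfying* (6).

PROOF. Let $|G'|\le2$, so that $G'$ is central. Let $\gamma_1,\gamma_2,\gamma_3\in Z_2$ indicate whether the pairs $\{\lambda,\mu\}$, $\{\lambda,\nu\}$, $\{\mu,\nu\}$ fail to commute. The first three conditions of Definition 2.2 read
$$\gamma_1+\gamma_2=\gamma_2+\gamma_3=\gamma_1+\gamma_2+\gamma_3=1 .$$
They force $\gamma_1=\gamma_3=0$, and then the last condition fails.

Now let $|G'|\ge3$. We first show that some $C(s)$ has index at least three. Otherwise every centralizer has index at most two and contains $G'$, so $G'$ is central. For noncentral $s$, the map $g\mapsto[s,g]$ is then a homomorphism whose image has order two. Two noncommuting elements give the same image. Any two noncentral elements fail to commute with a common third element, because $G$ is not the union of two proper subgroups. So all these images coincide, and $|G'|\le2$, a contradiction.

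Fix $s$ with $C(s)$ of index at least three, and choose $\nu\notin C(s)$. Take a left coset $gC(s)$ other than $C(s)$ and $\nu^{-1}C(s)$. As $s\notin C(\nu)$, one of $g$ and $gs$ lies outside $C(\nu)$. Call it $t$. Define $\mu$ and $\lambda$ by $\nu\mu=s$ and $\lambda\mu=t$. Then
$$\begin{aligned}\lambda\mu\nu=\lambda\nu\mu&\iff\nu\in C(s),&\qquad \lambda\mu\nu=\nu\lambda\mu&\iff t\in C(\nu),\\ \lambda\mu\nu=\nu\mu\lambda&\iff t\in C(s),&\qquad \lambda\mu\nu=\mu\nu\lambda&\iff\nu t\in C(s).\end{aligned}$$
The last two equivalences follow on multiplying by $\mu$ on the right. All four conditions fail. ∎

We also use a recent theorem of Sambale, which sharpens a bound of Sambale and Tărnăuceanu [12].

LEMMA 5.2 [11]. *If $\rho$ left cosets of subgroups do not cover a finite group $G$, then they miss at least $|G|/2^\rho$ elements.*

THEOREM 5.3. *Let $G$ be a finite group of order at least $10^6$.*

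(i) *If $|G'|=1$, then $h(G,0;n)=O(1)$.*

(ii) *If $|G'|=2$, then $h(G,0;n)$ is $\Omega(n)$ and at most $n^{O(1)}$. For each fixed $k$, it is $\Omega(n^k)$ once $|G|$ is large enough in terms of $k$.*

(iii) *If $|G'|\ge3$, then $h(G,0;n)=2^{\Theta(n)}$.*

*In* (ii) *and* (iii) *the last assertion of Theorem* 4.4 *also holds.*

PROOF. The upper bounds follow from Theorems 2.6, 3.2 and 3.5 and Lemma 5.1. For the lower bounds we realize the counting pattern in case (ii) and the doubling pattern in case (iii), using the equation alone. Admissible maps exist by (5) and Lemma 5.1.

We first look for an admissible $\varphi$ with one further property:

$$\text{if } w \text{ is a pattern word, } |w'|\le|w| \text{ and } \varphi(w')=\varphi(w), \text{ then } w' \text{ is a rearrangement of } w.\tag{7}$$

Choose $\varphi$ uniformly at random among the admissible maps. Suppose each letter occurs in at most $\rho$ of the conditions that define admissibility. Fix a letter $\ell$, and condition on the values of all the other letters.

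A condition containing $\ell$ fails exactly when $\xi=\varphi(\ell)$ satisfies an equation $g_1\xi g_2=g_3\xi g_4$, that is, $\xi^{-1}(g_3^{-1}g_1)\xi=g_4g_2^{-1}$. The solutions of this equation form the empty set or a left coset of $C(g_4g_2^{-1})$. By Lemma 5.2, $\varphi(\ell)$ is therefore uniform on a set of at least $|G|/2^\rho$ elements.

The letters of a pattern word $w$ are distinct. So if $|w'|\le|w|$ and $w'$ is not a rearrangement of $w$, then $w'$ omits some letter $\ell$ of $w$. Given the other letters, just one value of $\varphi(\ell)$ makes $\varphi(w')=\varphi(w)$. This event therefore has probability at most $2^\rho/|G|$.

The doubling pattern has eight letters, two words of length three and five of length two, and $\rho=9$. There are at most $2\cdot585+5\cdot73=1535$ pairs $(w,w')$, and $1535\cdot2^9<10^6$. Hence some admissible $\varphi$ satisfies (7).

Fix such a $\varphi$ and use it for the columns of the items. Give the tag of $w$ the column $g_0\varphi(w)^{-1}$, where $g_0$ is still to be chosen. Let $L$ be the linear function with coefficient $1$ on each item and $5-|w|$ on the tag of $w$. Consider a feasible point $x$ with $L(x)\le5$ whose items spell $w'$. It selects at most two tags.

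If it selects no tag, then $g_0=\varphi(w')$ with $|w'|\le5$. If it selects the tags of $w_1$ and $w_2$, in this order, then $|w'|\le1$ and the equation gives $g_0=\varphi(w_1)\varphi(w')^{-1}\varphi(w_2)$. For the doubling pattern these two cases account for at most $37449+21\cdot9<10^6$ values of $g_0$. Choose $g_0$ different from all of them.

Then $x$ selects exactly one tag, say that of $w$, and we have $|w'|\le|w|$ and $\varphi(w')=\varphi(w)$. By (7) and admissibility, $x$ is an occurrence or a transposed occurrence, and $L(x)=5$. All occurrences are feasible. Hence $L\ge5$ is valid, and the face $L=5$ realizes the pattern.

For the counting pattern the same argument applies. Here $\rho=k+1$, and both the number of pairs $(w,w')$ and the number of excluded values of $g_0$ are bounded in terms of $k$. For $k=1$ they are at most $84$ and $1395$, so order $10^6$ suffices. Lemma 4.3 completes the proof. ∎

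REMARK 5.4. The problems in Theorem 5.3 can be made full-dimensional. Append two batches of variables, each containing a block of $|G|+1$ consecutive variables with column $g$ for every $g\in G$. The old polytope is a face of the new one, so the proof of Lemma 4.3 still applies.

Any values of the variables outside one batch can be completed to a feasible point within that batch. Let $c$ be constant on the new feasible set. Selecting one variable of a block or another leaves the product unchanged, so $c$ has equal coefficients on the block. So does selecting $|G|$ of them instead of none, so these coefficients are zero. The old variables can be set arbitrarily, and hence $c=0$.

EXAMPLE 3. Fix a prime $p$ and an integer $r\ge0$ with $p^{r+3}\ge10^6$. Consider $r+2$ linear congruences modulo $p$ in 0-1 variables, the first two having coefficient vectors $u$ and $v$, together with
$$\sum_{i<j}u_iv_jx_ix_j+\sum_jw_jx_j\equiv w_0\pmod p .$$
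This is one equation over the product of $Z_p^r$ with the Heisenberg group of order $p^3$, and the commutator subgroup has order $p$. Without the quadratic congruence, the heights are bounded. With it, the worst-case heights are unbounded but polynomial for $p=2$, and exponential for every odd $p$.

## 6. Conclusions

Every problem considered here has a dynamic program with a bounded number of states per stage. We have seen that this does not suffice for a theory of master polytopes. When a knapsack row of sufficiently large fixed capacity is present, or when the monoid is a large group, the facet coefficients stay bounded exactly when the transitions commute. Otherwise their growth is polynomial or exponential according to the behaviour of products of three elements.

Two questions remain open. The upper bound in Theorem 3.5 comes from Ramsey's theorem, and although Theorems 4.4 and 5.3 show that the exponent is unbounded, we have not determined it. Also, the upper bounds of Theorem 5.3 hold for all finite groups, but the lower bounds use the size of the group. It would be of interest to classify the finitely many nonabelian groups of order below $10^6$, beginning with $S_3$ and the two of order eight.
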